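# Causal Rate Allocation for Streaming Flows: Start-Up Delay, Capacity Thresholds, and the Value of One Pause

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chiang, Zhang, and Hande observed that the optimal time to start playing a buffered stream depends on traffic that has not yet arrived. We ask how much extra capacity makes up for not knowing that traffic. The setting is one link, unbounded playback buffers, worst-case requests with integer request times and durations, and a cost linear in each user's waiting time. Each stream is fully described when requested, and its cost per unit of waiting, divided by its playback rate, lies in $[1,\xi]$.**

**If playback may never be interrupted, a causal controller needs $(1+o(1))\ln\xi/\ln\ln\xi$ times the capacity to match the noncausal optimum, and this much suffices. At a fixed noninteger capacity factor $s>2$, the best competitive ratio is $\Theta(\xi^{1/(\lfloor s\rfloor-1)})$. For $s<2$ it is infinite. If each stream may be paused once, with the pause charged as waiting time, the required factor falls to $\Theta(\log\log\xi)$. Any further number of pauses saves at most a constant factor. The algorithms are deterministic, and the lower bounds also hold for randomized controllers.**

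**Keywords:** Network utility maximization, Inelastic flows, Streaming, Causality, Resource augmentation.

## I. Introduction and Review

### A. Overview

In their study of inelastic flows, Chiang, Zhang, and Hande [1] made the playback start time of a stream a variable of network utility maximization. The receiver stores data ahead of playback, and once playback begins its buffer must not run dry. They decomposed the resulting problem by pricing each time slot, found that today's optimal price depends on tomorrow's traffic, and listed this noncausality among their open issues.

Starting a stream commits the link for the stream's whole duration. This paper asks two questions about that commitment. How much faster must a link be for a causal controller to do as well as the noncausal optimum? And how much of that capacity is saved if the commitment may be broken once?

Section II treats the uninterrupted playback of [1]. We find the required capacity with its leading constant, and the order of the best competitive ratio at every fixed noninteger capacity.

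Section III allows pauses. A pause is useless to an allocator who knows the future, since the same wait could be taken before playback starts. For a causal controller, one pause per stream reduces the required capacity almost exponentially, and more pauses do not change its order.

The controllers run at the link and see every request. We do not treat distributed implementation, multiple links, or finite buffers.

### B. Streaming flows and the noncausal optimum

Stream $b$ is requested at time $r_b$. It has playback rate $v_b>0$, duration $\ell_b>0$, and file size $v_b\ell_b$. If playback starts after a delay $d_b$, its utility is $-\gamma_bd_b$. Normalize the link capacity to 1. For a finite set of streams, the noncausal problem is

$$\begin{array}{ll}\text{minimize}&\sum_b\gamma_bd_b\\ \text{subject to}&\sum_b x_b(t)\le 1,\quad \forall t,\\ &\int_{r_b}^{r_b+d_b+y}x_b(t)\,dt\ge v_by,\quad \forall y\in[0,\ell_b],\ \forall b,\\ &x_b(t)\ge0,\quad d_b\ge0.\end{array}\tag{1}$$

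This is the streaming part of problem (5) in [1], with linear utilities and fluid rates. As in the simplified version there, buffers are unbounded and start times are real. Unlike that version, it keeps finite files and different request times. Let $D^*$ be the optimal value and $(d_b^*)$ an optimal delay vector.

**Assumption 1.** Request times and durations are integers.

**Assumption 2.** The *density* $\gamma_b/v_b$ of every stream lies in a known interval $[1,\xi]$.

The data at playback position $y$ of stream $b$ will be called *position $y$*. Only cumulative deliveries matter, so a stream may be served by several sublinks at once.

### C. Causal controllers

A causal controller has a link of capacity $s$ and learns $(v_b,\ell_b,\gamma_b)$ at time $r_b$. It chooses the rates and decides when each player starts, pauses, and resumes. A player may only play data that has arrived. The *waiting time* of a stream is the time at which its playback ends, minus $r_b+\ell_b$. The cost is the $\gamma$-weighted sum of waiting times.

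A controller is *$R$-competitive* if its expected cost is at most $RD^*$ on every instance. Instances are fixed before the controller's random choices, and $D^*$ always refers to capacity 1. Define:

- $R(s,\xi)$, the infimum of the ratios achievable at capacity $s$ without pauses.
- $\sigma_q(\xi)$, the infimum of the capacities at which a 1-competitive controller exists that pauses each stream at most $q$ times.

### D. Earlier work

Trading speed for knowledge of the future is the method of resource augmentation [2], [3]. If a file must be complete before it is used, the cost is weighted flow time, and a constant speedup matches the offline optimum [4]. For jobs with deadlines and value densities in $[1,\xi]$, Lam and To [5] showed that speed $O(\log\xi)$ matches the offline optimum, and Chrobak et al. [6] showed that $\Omega(\log\log\xi)$ is necessary. With extra unit-speed processors in place of speed, the answer is $\Theta(\log\xi)$ [7].

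These results do not cover streams. A stream has a continuum of deadlines, all fixed by one irrevocable decision, and it cannot be dropped. Start-up and rebuffering policies have been developed within utility maximization [8], but we know of no earlier worst-case capacity bound for (1).

We borrow several ideas. Grouping requests by density is standard in online admission control. Our lower bounds use geometrically growing values, as in [6], [7]. Measuring congestion by the most heavily loaded intervals is familiar from speed scaling [9].

### E. Three scheduling facts

Consider data divided into pieces, each to be sent within its own time window. There are finitely many release times, but possibly a continuum of deadlines.

**Fact 1** (Horn [10])**.** All deadlines can be met at capacity $c$ if and only if, for every interval $I$, the pieces with windows inside $I$ have volume at most $c|I|$. In that case the causal Earliest Deadline First (EDF) rule meets them.

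The usual proof covers a continuum. If data due by time $e$ remains at $e$, go back to the last release time $\alpha$ just before which no such data was outstanding. EDF sent only such data during $[\alpha,e]$, so this interval violates the condition. In particular, it suffices to test intervals that begin at release times.

A *download* is a job with a release time, a size, and a weight. Its flow time runs from release to completion. Highest Density First (HDF) serves the download with the largest ratio of weight to size.

**Fact 2.** Suppose some schedule at capacity $c$ has weighted flow time $F$. Then HDF at capacity $cS$ has weighted flow time at most $\varphi(S)F$, where

$$\varphi(S)=\frac{S}{S-1}\quad(1<S\le2),\qquad \varphi(S)=\frac4S\quad(S\ge2).$$

The first case is the theorem of Becchetti et al. [4]. For the second, Fact 1 shows that capacity $cS/2$ can divide every flow time by $S/2$. Then apply the first case with speedup 2.

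For an interval $J=[\alpha,e)$, define the *span* of stream $b$ by

$$m_b(J)=\min\{\ell_b,\ e-r_b\}\ \text{ if } r_b\in J,\qquad m_b(J)=0\ \text{ otherwise}.$$

Spans grow with $J$. If $r_b\in J$, the noncausal optimum delivers at least $v_b(m_b(J)-d_b^*)$ to stream $b$ during $J$. This gives the following.

**Fact 3.** For every interval $J$ and every set $\mathcal B$ of streams,

$$\sum_{b\in\mathcal B}v_bm_b(J)\le|J|+\sum_{b\in\mathcal B:\,r_b\in J}v_bd_b^*.$$

## II. Uninterrupted Playback: Capacity Thresholds

### A. Why do commitments cost capacity?

**Example 1.** Long streams of rate 1 are requested in quick succession, each with $M$ times the weight of the previous one. The noncausal optimum plays them in reverse order. A causal controller cannot postpone the newest stream for long, because that stream may be the last. It therefore starts them all, and needs nearly one unit of capacity for each.

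The controller does have some room. The optimum pays for delaying the older streams, so the newest can wait for about a fraction $1/M$ of its duration. Extra capacity can be used to prefetch during this wait. Balancing the number of streams, $\log_M\xi$, against $M$ suggests the threshold $\ln\xi/\ln\ln\xi$.

### B. A controller that never pauses

**Algorithm 1: Heads and tails.** Fix an integer $k\ge1$ and a number $S>1$. Divide $[1,\xi]$ into $k$ density classes of ratio $\xi^{1/k}$. Give each class a sublink of capacity 1, and create a shared download sublink of capacity $S$. Handle each request $b$ as follows, breaking ties in request time arbitrarily.

1. Find the least $h_b\in[0,\ell_b]$ for which the *tail*, consisting of positions $y\in(h_b,\ell_b]$ with windows $[r_b,r_b+y]$, can be added to the class sublink without violating Fact 1. That sublink runs EDF.
2. Submit the *head*, of size $v_bh_b$, as a download of weight $\gamma_b$. The download sublink runs HDF.
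3. Start playback when the head is complete.

The tail arrives as if playback had begun at $r_b$, so the buffer never runs dry. The following bound is proved in Appendix A.

**Theorem 1.** Algorithm 1 uses capacity $k+S$, never pauses, and is $\varphi(S)(1+\xi^{1/k})$-competitive.

### C. Optimality

Algorithm 1 is optimal in two regimes, as proved in Appendix B. The first is fixed capacity.

**Theorem 2.** If $s<2$, then $R(s,\xi)=\infty$ for every $\xi\ge1$. If $s>2$ is not an integer, then

$$R(s,\xi)=\Theta\!\left(\xi^{1/(\lfloor s\rfloor-1)}\right)\qquad(\xi\to\infty),$$

with constants depending on $s$.

The exponent is thus a staircase in $s$. Capacity factors 2.1 and 2.9 both give ratio $\Theta(\xi)$, while 3.1 gives $\Theta(\sqrt\xi)$. At an integer $s\ge3$, our bounds are $\Omega(\xi^{1/(s-1)})$ and $O(\xi^{1/(s-2)})$.

The second regime is the capacity at which causality costs nothing.

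**Theorem 3.** As $\xi\to\infty$,

$$\sigma_0(\xi)=(1+o(1))\,\frac{\ln\xi}{\ln\ln\xi}.$$

## III. Playback with Pauses: One Pause Suffices

### A. Waiting and stopping rules

With one pause available, a controller cannot interrupt a stream whenever the link is busy. Our controller pauses a stream only when it can afford to download the entire file before resuming. It also lets a new stream wait whenever congestion among less valuable streams shows that the optimum is already paying.

In this section and Appendices C and D, an interval $J=[\alpha,e)$ has integer endpoints. Give stream $b$ the class

$$a_b=\lfloor\log_2(\gamma_b/v_b)\rfloor\in\{0,\dots,K-1\},\qquad K=\lfloor\log_2\xi\rfloor+1.$$

For an integer $i\ge0$, call $J$ *$i$-congested at time $t$* if

$$\sum_{b:\ r_b\le t,\ a_b\ge i}v_bm_b(J)\ge4|J|.\tag{2}$$

This test counts all requests seen so far, whatever was done with them. A congested interval stays congested, and only finitely many intervals ever become so.

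**Algorithm 2: One pause.** There are two sublinks, one running EDF and one running HDF.

1. *Waiting rule.* At time $r_b$, set
$$h_b=\max\{2^{\,i-a_b}m_b(J):\ i\le a_b,\ J\text{ is }i\text{-congested at time }r_b\},\tag{3}$$
or $h_b=0$ if there is no such pair. Submit the first $\min\{\ell_b,2h_b\}$ positions as a download of weight $\gamma_b$. Start playback when this head is complete, unless the stream has been stopped.
2. *Stopping rule.* Stop $b$ at the first integer time $t_b\in[r_b,r_b+\ell_b)$ at which some $J$ is $i$-congested, with $i\ge a_b$ and
$$m_b(J)>h_b,\qquad m_b(J)\ge2^{(a_b-i)/2}\,\ell_b.\tag{4}$$
Pause the player if it has started, and submit the whole file as a new download of weight $\gamma_b$. When that download is complete, play to the end.
3. *Feeding rule.* Call $b$ *live* in slot $r_b+n$ if $0\le n<\ell_b$ and it has not been stopped at or before that time. At the start of each such slot, release the positions $y\in(2n,2n+2]\cap(2h_b,\ell_b]$ to the EDF sublink, with deadlines $r_b+y$.

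If EDF meets its deadlines, a player has the data it needs until it is stopped. Each stream is therefore paused at most once.

### B. Performance and optimality

**Theorem 4.** Algorithm 2 is 1-competitive with total capacity $7200(1+\log_2K)+888=O(\log\log\xi)$, and pauses each stream at most once.

The constants are not optimized. Appendix C bounds the cost, and Appendix D bounds the capacity.

The capacity bound comes from the interaction of the two rules. Consider streams whose durations exceed their time in service by a factor between about $4^p$ and $16^p$. The waiting rule limits their load within any $p$ consecutive classes. The stopping rule limits the load more than $O(p)$ classes above any one of them that is still live. It suffices to consider $p=1,2,4,\dots$ up to about $K$, and these groups together need only $O(\log K)$ capacity.

Appendix E proves that more pauses cannot improve the order.

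**Theorem 5.** Even with unlimited pauses, a 1-competitive controller needs capacity at least $(\tfrac14-o(1))\ln\ln\xi$.

**Corollary 1.** $\sigma_q(\xi)=\Theta(\log\log\xi)$, uniformly over $1\le q\le\infty$.

## IV. Concluding Remarks

For streaming flows on one link with linear delay costs, the noncausality identified in [1] has a definite price in capacity:

- With uninterrupted playback, the factor is asymptotically $\ln\xi/\ln\ln\xi$.
- With one pause per stream, or any larger number, it is of order $\log\log\xi$.

Almost all of the first factor is therefore due to the promise never to interrupt.

We have not determined $R(s,\xi)$ at integer capacities $s\ge2$, or the leading constant of $\sigma_1$. Finite buffers, nonlinear utilities of the start time, and general topologies also remain open.

## Appendix A: Proof of Theorem 1

*Proof:* Fix a class. For $J=[\alpha,e)$, with $e$ real, let

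$$\mu(J)=\sum_bv_b(m_b(J)-h_b)^+$$

be the volume of the tails accepted so far whose windows lie in $[\alpha,e]$. The algorithm maintains $\mu(J)\le|J|$. Call $J$ *tight* if equality holds. A tight interval stays tight.

The union of two overlapping tight intervals is tight, since

$$\mu(J\cup J')\ge\mu(J)+\mu(J')-\mu(J\cap J')\ge|J|+|J'|-|J\cap J'|.$$

With $\mu$ evaluated just before $b$ is added, Step 1 chooses

$$h_b=\max_{J}\left(m_b(J)-\frac{|J|-\mu(J)}{v_b}\right)^+.$$

The maximum is attained: $\alpha$ may be restricted to the finitely many request times, and the bracket is continuous in $e$ and tends to $-\infty$. If $h_b>0$, a maximizer $J_b$ satisfies $m_b(J_b)\ge h_b$ and becomes tight.

Merge overlapping intervals $J_b$ into disjoint tight intervals. For each resulting interval $Z$, every stream of the class requested in $Z$ has $m_b(Z)\ge h_b$. Summing over the class,

$$\sum_bv_bm_b(Z)=|Z|+\sum_{b:\,r_b\in Z}v_bh_b.$$

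Comparing with Fact 3 and summing over $Z$ gives $\sum_bv_bh_b\le\sum_bv_bd_b^*$ within the class. Densities in a class differ by a factor of at most $\xi^{1/k}$. Over all classes, therefore,

$$\sum_b\gamma_bh_b\le\xi^{1/k}D^*.$$

The noncausal optimum delivers the head of $b$ by time $r_b+d_b^*+h_b$. So the heads have a unit-capacity schedule with weighted flow time at most $(1+\xi^{1/k})D^*$. The waiting time of each stream is the flow time of its head, and Fact 2 finishes the proof. ■

## Appendix B: Proofs of Theorems 2 and 3

Both lower bounds use a *ladder* of $n$ streams. Stream $i$ has rate 1, duration $\ell$, request time $(i-1)\tau$, and weight $M^{i-1}$, where $M>1$ and $M^{n-1}\le\xi$. Call it *late* if it has not started before time $i\tau$.

**Lemma 1.** Under an $R$-competitive controller, stream 1 is late with probability zero, and each other stream is late with probability at most

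$$R\left(1+\frac\ell\tau\right)\frac{M}{(M-1)^2}.$$

This remains true if further streams are requested at or after time $n\tau$.

*Proof:* Before time $i\tau$, the instance is indistinguishable from the one containing only streams $1,\dots,i$. On that instance, playing the streams in reverse order delays stream $i-j$ by $j(\tau+\ell)$. Hence

$$D^*\le(\tau+\ell)M^{i-1}\sum_{j\ge1}jM^{-j}=(\tau+\ell)M^{i-1}\frac{M}{(M-1)^2},$$

and $D^*=0$ if $i=1$. A late stream $i$ costs at least $\tau M^{i-1}$. Markov's inequality gives the claim. ■

*Proof of Theorem 2:* For the upper bound, apply Theorem 1 with $k=\lfloor s\rfloor-1$ and $S=s-k\in(1,2)$.

For the lower bounds, let $n=\max\{1,\lfloor s\rfloor\}$ and $\delta=n+1-s>0$. Fix an even integer $A\ge4sn/\delta$. Take a ladder with $\ell=A\tau$, and with $M=\xi^{1/(n-1)}$ if $n\ge2$. Put $T=n\tau+\ell/2$. At each time $n\tau,\dots,T-1$, add a *short* stream with rate, duration, and weight 1.

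A noncausal allocator can play the short streams without delay and the ladder after time $T$. Thus $D^*=O(\ell)$ as $\tau\to\infty$, with $s$ and $\xi$ fixed.

Suppose no ladder stream is late. Since there are no pauses, each has received at least $\ell/2$ by time $T$. The undelivered volume of the short streams at time $T$ is then at least

$$\frac\ell2-\left(sT-\frac{n\ell}2\right)=\frac{\delta\ell}2-sn\tau\ge\frac{\delta\ell}4.$$

At time $T+t$, at least $\delta\ell/4-st$ short streams are incomplete. Each of these has delay greater than $t$. Integrating over $t$ shows that the cost is at least $\delta^2\ell^2/(32s)$.

If $R$ is finite, the probability that no ladder stream is late must therefore tend to zero as $\tau\to\infty$. For $n=1$, this contradicts Lemma 1. For $n\ge2$, Lemma 1 and a union bound give

$$R\ge\frac{(M-1)^2}{(n-1)(1+A)M}=\Omega\!\left(\xi^{1/(n-1)}\right).$$

This lower bound also holds when $s$ is an integer. ■

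*Proof of Theorem 3:* Write $L=\ln\xi$. For the upper bound, take

$$k=\left\lceil\frac{L}{\ln L-2\ln\ln L}\right\rceil,\qquad S=4(1+\xi^{1/k}).$$

Then $\xi^{1/k}\le L/(\ln L)^2$, so $k+S=(1+o(1))L/\ln L$. Theorem 1 gives ratio 1.

For the lower bound, take a ladder with

$$\tau=1,\qquad\ell=\lceil L\rceil,\qquad M=\ell\ln\ell,\qquad n=1+\lfloor L/\ln M\rfloor.$$

By Lemma 1 with $R=1$, each stream is late with probability $o(1)$, uniformly in $i$. Every stream that is not late is fully delivered by time $n+\ell$. Hence $(1-o(1))n\ell\le s(n+\ell)$. Since $n=(1+o(1))L/\ln L=o(\ell)$, the claim follows. ■

## Appendix C: Proof of Theorem 4, the Cost

Assume for now that EDF meets all its deadlines. Appendix D proves this.

**Lemma 2.** Algorithm 2 satisfies

$$\sum_b\gamma_bh_b\le8D^*,\qquad\sum_{b\text{ stopped}}\gamma_b\ell_b\le56D^*.$$

*Proof:* Let $\Lambda_i=\sum_{b:\,a_b\ge i}v_bd_b^*$. Since $2^{a_b}v_b\le\gamma_b$,

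$$\sum_i2^i\Lambda_i\le2D^*.\tag{5}$$

Let $V_i$ be the union of the intervals that ever become $i$-congested, and put

$$Q_i=\sum_{Z}\ \sum_{b:\,a_b\ge i}v_bm_b(Z),$$

where $Z$ runs over the components of $V_i$. Fact 3 gives $Q_i\le|V_i|+\Lambda_i$.

A finite family of intervals has a disjoint subfamily covering at least half of its union: take a minimal subcover, and keep the better of its two alternating subfamilies. Applying (2) to such a subfamily gives $Q_i\ge2|V_i|$. Therefore

$$|V_i|\le\Lambda_i,\qquad Q_i\le2\Lambda_i.\tag{6}$$

*Waiting.* If $h_b>0$, let $(i,J)$ attain (3), and let $Z$ be the component of $V_i$ containing $J$. Then

$$\gamma_bh_b\le2^{a_b+1}v_b\,2^{i-a_b}m_b(J)\le2^{i+1}v_bm_b(Z).$$

The sum over streams is at most $\sum_i2^{i+1}Q_i\le8D^*$, by (5) and (6).

*Stopping.* Assign each stopped stream one pair $(i,J)$ that triggered (4). Fix $i$, a component $Z$ of $V_i$, and a class $a\le i$. Let $\mathcal B$ be the class-$a$ streams assigned level $i$ and an interval inside $Z$. We claim that

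$$\sum_{b\in\mathcal B}v_bm_b(Z)<4|Z|.$$

Otherwise $Z$ is $a$-congested when the last stream $b$ of $\mathcal B$ is requested. Then (3) gives $h_b\ge m_b(Z)\ge m_b(J)$, contrary to (4).

The second inequality in (4) now yields

$$\sum_{b\in\mathcal B}\gamma_b\ell_b\le2^{a+1}\,2^{(i-a)/2}\cdot4|Z|=8\cdot2^i\,2^{-(i-a)/2}|Z|.$$

Summing over $a$, $Z$, and $i$ gives at most $28\sum_i2^i|V_i|\le56D^*$. ■

The waiting time of a stream is at most the sum of the flow times of its one or two downloads. If it is stopped before its head is complete, the flow time of the head covers the wait up to the stop.

We construct a schedule for all downloads at capacity 3. One unit copies the noncausal optimum and completes each head with flow time at most $d_b^*+2h_b$.

Give each whole-file download the window $[t_b,\ t_b+d_b^*+\ell_b]$. If this window lies in $[\alpha,\alpha+\lambda]$, then $\ell_b\le\lambda$, and the optimum delivers the same file within $[\alpha-\lambda,\alpha+\lambda]$. By Fact 1, two units suffice for these downloads.

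By Lemma 2, this schedule has weighted flow time at most $(1+16+1+56)D^*=74D^*$. Fact 2 with $c=3$ and $S=296$ shows that HDF at capacity 888 has cost at most $D^*$. ■

## Appendix D: Proof of Theorem 4, the Capacity

**Lemma 3.** Let $I$ be an interval. Consider a set of streams, each live throughout an interval $T_b=[r_b,r_b+u_b)\subseteq I$ with $u_b>h_b$. Then

$$\sum_bv_bu_b\le900(1+\log_2K)\,|I|.$$

*Proof:* Call $v_bu_b$ the *load* of $b$. Let $P$ be the least power of two with $P\ge K$. For $p\in\{1,2,4,\dots,P\}$, write $E=2^{p-1}$ and define a group $G_p$ by

$$E^2\le\ell_b/u_b<4E^4,$$

omitting the upper limit when $p=P$. These groups partition the streams.

Fix $p$. A *band* is a set of $p$ consecutive classes $\{i,\dots,i+p-1\}$. We will use the following consequence of (3).

$(*)$ Suppose a nonempty set of our streams lies in one band, and each member has $m_b(J)\ge Eu_b$. Then $\sum_b v_bm_b(J)<4|J|$ over that set.

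Indeed, otherwise $J$ is $i$-congested when the last member $b$ is requested, and $h_b\ge m_b(J)/E\ge u_b$, a contradiction.

**Step 1: One band.** *For any interval $I'$, the streams of $G_p$ in one band with $T_b\subseteq I'$ have load less than $8|I'|$.*

Extend $I'$ to the right by $E^2|I'|$ to obtain $J$. Then $|J|\le2E^2|I'|$ and $m_b(J)\ge E^2u_b$ for these streams. Apply $(*)$.

All classes fit in one band when $p=P$, so $G_P$ has load at most $8|I|$. From now on let $p<P$.

**Step 2: One slot.** *For any slot $t$ and integer $x\ge1$, the streams of $G_p$ with $t\in T_b$ and $x\le u_b<2^px$ have total rate less than 112.*

Put $J=[t-2Ex,\ t+2E^2x)$, so $|J|\le4E^2x$. Each of these streams is requested in $J$, no later than $t$, and has $m_b(J)\ge\min\{\ell_b,2E^2x\}$. Using $u_b<2Ex$ and $E^2u_b\le\ell_b<4E^4u_b$, we obtain

$$m_b(J)\ge E^2x,\qquad m_b(J)\ge Eu_b,\qquad m_b(J)\ge\frac{\ell_b}{4E^3}\ge2^{-3p}\ell_b.$$

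Any subset with total rate at least 16 has $\sum v_bm_b(J)\ge4|J|$. By $(*)$, the rate in each band is less than 16.

Let $b$ have the lowest class among these streams. If the classes from $a_b+6p$ upward had rate at least 16, then $J$ would be $(a_b+6p)$-congested at time $t$. Both conditions in (4) would hold for $b$, which is impossible because $b$ is live in slot $t$. Six bands and the remaining classes thus have total rate less than $7\cdot16=112$.

**Step 3: The past of a live stream.** *Suppose $b\in G_p$, and $T_b\subseteq I'=[\alpha,e)$ ends at $e$. The streams $b'\in G_p$ with $a_{b'}\ge a_b$ and $T_{b'}\subseteq I'$ have load at most $68|I'|$.*

Here $m_b(I')=u_b>h_b$ and $u_b\ge2^{-4p}\ell_b$. Since $b$ is live in slot $e-1$, the interval $I'$ is not $(a_b+8p)$-congested at that time. Every stream $b'$ under consideration has been requested by then, and $m_{b'}(I')\ge u_{b'}$. The classes from $a_b+8p$ upward therefore have load less than $4|I'|$. The eight lower bands contribute at most $64|I'|$, by Step 1.

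**Step 4: Cutting the interval.** Let $z_0$ be the left endpoint of $I$. Given $z_{j-1}$, consider the streams of $G_p$ requested at or after it, and finish if there are none. Among those of lowest class, choose one whose $T_b$ ends last. Let $z_j$ be that endpoint.

Every stream of $G_p$ requested at or after $z_j$ has a strictly higher class than the chosen one. Thus there are at most $K$ cuts $z_1,z_2,\dots$. By Step 3, the streams whose $T_b$ lies between two consecutive points $z_{j-1},z_j$ have total load at most $68|I|$. Every other stream of $G_p$ has $z_j\in T_b$ for some $j\ge1$. Divide these into two kinds.

- *Streams with $u_b\ge|I|/K$.* Their values of $u_b$ are covered by at most $1+(\log_2K)/p$ ranges $[x,2^px)$ with $x$ an integer. Summing Step 2 over the slots of $I$ bounds their load by $112(1+(\log_2K)/p)|I|$.
- *Streams with $u_b<|I|/K$.* At each cut, apply Step 2 to the ranges $[x,2x)$ for $x=1,2,4,\dots$ below $|I|/K$. The load is at most $112\sum_x2x\le448|I|/K$ per cut, and at most $448|I|$ in all.

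Hence $G_p$ has load at most

$$\left(628+\frac{112\log_2K}{p}\right)|I|.$$

There are at most $1+\log_2K$ values $p<P$, and their reciprocals sum to at most 2. Adding $G_P$ gives at most $(636+852\log_2K)|I|$. ■

It remains to check Fact 1 for the EDF sublink. Consider $[\alpha,\alpha+\lambda]$ with $\alpha$ an integer.

*Case $\lambda<1$.* A piece released in slot $r_b+n$ with $n\ge1$ has a window longer than 1. So only streams with $r_b=\alpha$ and $h_b<1$ contribute. Their total rate is less than 4. Otherwise $[\alpha,\alpha+1)$ would be congested at their lowest class, and (3) would give $h_b\ge1$ for a stream of that class. The volume is therefore at most $4\lambda$.

*Case $\lambda\ge1$.* Round $\lambda$ up to an integer $\lambda'\le2\lambda$. A piece at position $y$ released in slot $r_b+n$ has a window of length $y-n>n$. If this window lies in $[\alpha,\alpha+\lambda']$, then $n<\lambda'$, and so $r_b\ge\alpha-\lambda'$.

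For each contributing stream, let $u_b$ count its live slots before time $\alpha+\lambda'$. Its contributing positions lie in $(2h_b,2u_b]$. Hence $h_b<u_b$, and it contributes at most $2v_bu_b$. Lemma 3 with $I=[\alpha-\lambda',\alpha+\lambda')$ bounds the total by $7200(1+\log_2K)\lambda$.

EDF at capacity $7200(1+\log_2K)$ thus meets all deadlines. Together with Appendix C, this proves Theorem 4. ■

## Appendix E: Proof of Theorem 5

*Proof:* Let $N$ be the largest integer with $(N^2+1)^{N-1}\le\xi$, and put $M=N^2+1$. Then $\ln N=(1-o(1))\ln\ln\xi$. For each pair of integers $0\le i<j\le N$, create a stream $(i,j)$ with

$$\text{request time } i,\qquad\text{duration } k=j-i,\qquad\text{rate }\frac1{4k(k+1)},\qquad\text{density } M^{j-1}.$$

For $1\le m\le N$, let $\mathcal A_m$ be the instance consisting of the streams with $i<m$. We first bound its noncausal cost.

The streams with $i<m\le j$ can all be played without delay at capacity 1. To see this, take an interval of length $\lambda$ starting at an integer, and let $n=\lceil\lambda\rceil$. At most $\min\{k,n\}$ of these streams with duration $k$ contribute to it. The volume due in the interval is at most

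$$\sum_{k\ge1}\frac{\min\{k,n\}\min\{k,\lambda\}}{4k(k+1)}.$$

This is at most $\lambda/4$ when $\lambda\le1$, and at most $n/2\le\lambda$ otherwise. Fact 1 applies.

These streams all finish by time $N$. Download the remaining streams of $\mathcal A_m$, those with $j<m$, after that time. Their total volume is at most $N^2$, so each delay is at most $2N^2$. For each $j$, their rates sum to at most $1/4$. Thus

$$D^*(\mathcal A_m)\le\frac{N^2}2\sum_{j<m}M^{j-1}\le\frac{M^{m-1}}2.$$

Now run a 1-competitive controller on the full instance. Before time $m$, it behaves as it would on $\mathcal A_m$. Suppose a stream $(i,m)$ of rate $v$ has undelivered volume $u$ at time $m$. However it is paused, its waiting time is at least $u/v$, at a cost of at least $M^{m-1}u$. So the expected undelivered volume of all the streams $(i,m)$ at time $m$ is at most $1/2$.

Their total volume is

$$\sum_{k=1}^m\frac1{4(k+1)}\ge\frac{\ln m-1}4.$$

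The link carries at most $sN$ by time $N$. Summing over $m$ and using $\ln N!\ge N\ln N-N$ gives

$$sN\ge\sum_{m=1}^N\left(\frac{\ln m-1}4-\frac12\right)\ge N\left(\frac{\ln N}4-1\right).$$

The theorem follows. ■
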